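# THE WORST-CASE CRITICAL POPULATION SIZE OF A MUTATION–SELECTION ALGORITHM: A SQUARE-ROOT LAW FOR SMALL FITNESS GAPS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rigal and Truffet (2007) proved that their mutation–selection algorithm on $\{0,1\}^L$, run with a slowly increasing selection pressure, converges to the global maxima of a fitness function $f$ once the population exceeds a critical size. Their bound on this size is at least $\tau L\rho$. Here $\tau$ counts the locally maximal plateaus, and $\rho$ is the range of $\ln f$ divided by the gap between its two highest local maximum values. We prove that (i) every size above $(L-1)(\rho-1)$ is sufficient, and (ii) if $\rho\ge 2^{(1+\varepsilon)L}$, every size above $C_\varepsilon\sqrt{L2^L\rho}$ is sufficient. In the worst case over $f$, bound (i) is asymptotically exact as $L\to\infty$ with $\rho\ge3$ and $\ln\rho=o(L)$, and bound (ii) has the right order for $L\ge4$. For $L\ge 4$, no population size other than 1 is sufficient for every $f$.

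*Keywords:* Freidlin–Wentzell theory; genetic algorithm; critical population size; induced path

2020 Mathematics Subject Classification: Primary 60F10; Secondary 60J10; 68W50

## 1. Introduction

The problem considered here is the maximization of a fitness function $f\colon\{0,1\}^L\to[1,\infty)$ by a population of $\mu$ individuals. When the selection pressure grows slowly, such a population concentrates on the minima of a virtual energy. These minima need not be made of maxima of $f$, and we ask how large $\mu$ must be to guarantee that they are.

Let $\Delta$ be the range of $\ln f$, and let $\delta$ be the gap between the maximum of $\ln f$ and its best nonglobal local maximum. We measure the difficulty of $f$ by the ratio $\rho=\Delta/\delta$. The following works are the closest to ours.

- In [1] and [2] Cerf established the existence of a critical population size for genetic algorithms with vanishing mutations. The cost of leaving a global maximum grows linearly with the population size, whereas a single explorer can reach one at a bounded cost. Ellison's radius–coradius theorem [3] is a general form of this comparison.

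- In [5] François studied an exploration/selection algorithm whose selection step is deterministic. For that algorithm, a population size determined by the exploration graph is sufficient.

- In [7] Rigal and Truffet introduced the algorithm studied below. Its mutation rate is fixed, and it selects among parents and offspring together. Their main result, Theorem 2 of [7], gives a critical size $\mu^*$. They bound it by $\tau L\ln(\max f)/\delta$, where $\tau$ is the number of stable attractors; this quantity is at least $\tau L\rho$. They also prove convergence for $\mu=1$ and ask for the value of $\mu^*$. We know of no later improvement of their bound, and of no published lower bound for this algorithm.

We prove that the algorithm of [7] converges to the global maxima if
$$\mu>(L-1)(\rho-1)\qquad\text{or}\qquad \mu>\max\Big\{6\cdot2^{(1+1/s)L},\ \sqrt{6sL2^L\rho}\Big\}$$
for some integer $s\ge1$ (see Theorem 2). The first condition comes from a careful use of the comparison of Cerf and Ellison. The second is our main contribution. On a fixed search space, it lowers the dependence on $\rho$ from linear to a square root.

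The square root comes from an approximate reversibility. We consider the virtual energy plus $\mu\ln f$, a function which is constant when $\mu=1$. Each gap between its values is bounded by the area of a rectangle, whose sides are a path in the cube and an interval of values of $\ln f$. An exchange argument shows that these rectangles have small overlaps, and this bounds their total area.

We also prove matching lower bounds. For $L\ge4$ and $\rho\ge 2^{(1+\varepsilon)L}$, the worst-case critical size has order $\sqrt{L2^L\rho}$. For $3\le\rho\le2^{(1-\varepsilon)L}$ it has order $L\rho$, and it is equivalent to $L(\rho-1)$ if moreover $\ln\rho=o(L)$ (see Theorems 3 and 4 and Corollary 1). The constants depend only on $\varepsilon$. We do not determine the order between these two ranges.

The paper is organized as follows. Sections 2 and 3 present the model. Section 4 contains the basic estimates of the virtual energy, and Section 5 the study of reversibility. The convergence theorem is proved in Section 6, and its sharpness in Section 7. Two constructions are deferred to the appendices.

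## 2. The population space

Let $Q_n=\{0,1\}^n$, $E=Q_L$, and $N=2^L$. Two points are neighbors if their Hamming distance $d$ is 1. A *walk* is a sequence $(e_0,\dots,e_n)$ in which consecutive points are equal or neighbors. Its *interior points* are $e_1,\dots,e_{n-1}$. An *induced path* is a sequence of distinct points which are neighbors exactly when they are consecutive.

We call $h=\ln f$ the *height*, and write $h^*=\max h$. A *summit* is a connected component of a level set of $h$ which has no higher neighbor. It is *optimal* if its height is $h^*$. From every point, a walk of nondecreasing height leads to a summit. We assume that a nonoptimal summit exists, since otherwise Proposition 1 below settles the problem. We set
$$\Delta=h^*-\min h,\qquad \delta=h^*-\max\{h(e): e\text{ lies in a nonoptimal summit}\},\qquad \rho(f)=\frac{\Delta}{\delta}.$$

A population is an element $x$ of $E^\mu$. We denote by $[x]$ the set of its individuals and by $\hat h(x)$ their greatest height. The uniform population $(e,\dots,e)$ is denoted by $\bar e$. We let $\mathcal K^*$ be the set of populations $x$ such that $[x]$ is contained in an optimal summit.

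## 3. The perturbed process

### 3.1. The mutation and selection processes

Fix $p_{\mathrm m}\in(0,1)$ and a selection pressure $\ell>0$. One step of the chain $(X_n^\ell)$ of [7] has two stages. First, each parent independently produces a uniformly chosen neighbor with probability $p_{\mathrm m}$, and produces nothing otherwise. Let $z$ be the list of all parents and offspring. Then $\mu$ individuals are drawn from $z$ with replacement, with probabilities proportional to $f^\ell$.

### 3.2. Asymptotic transition probabilities

Up to factors bounded away from $0$ and $\infty$ as $\ell\to\infty$, the transition from $x$ to $y$ has probability $\exp(-\ell V^*(x,y))$, where
$$V^*(x,y)=\min_z\sum_{i=1}^\mu\big(\hat h(z)-h(y_i)\big). \tag{1}$$
The minimum is over the lists $z$ which can arise from $x$ and contain $[y]$, and it is $\infty$ if there are none [7, Lemma 2]. The cost of a path of populations is the sum of the costs of its steps. Let $V'(x,y)$ be the least cost of a path from $x$ to $y$.

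A *$y$-graph* on a set is a spanning tree of that set whose arrows are directed toward $y$. The virtual energy $\mathcal W(y)$ is the least total $V^*$-cost of a $y$-graph on $E^\mu$. It is unchanged if $V^*$ is replaced by $V'$ ([1, Proposition 5.4], [7, Proposition 1]). Let $\mathcal W_{\min}$ be its minimum and $\mathcal W^*$ the set of its minimizers.

By the tree formula [6, Chapter 6], the invariant law satisfies
$$\pi_\ell(y)\asymp\exp\big(-\ell(\mathcal W(y)-\mathcal W_{\min})\big).$$
The invariance of $\pi_\ell$ then gives
$$\mathcal W(y)\le\mathcal W(x)+V'(x,y). \tag{2}$$

**Theorem 1.** (Trouvé [8, Theorem 2.22]; see [7, Theorem 1].) *There is a constant $H_1$ with the following property. If the pressure $\ell(n)$ increases to $\infty$ and $\sum_n\exp(-H_1\ell(n))=\infty$, then $\mathrm P(X_n^{\ell(n)}\in\mathcal W^*)\to1$ from every initial population.*

**Definition 1.** The size $\mu$ is *sufficient* for $f$ if $\mathcal W^*\subseteq\mathcal K^*$. The critical size $\mu^*(f)$ is the least positive integer such that every $\mu\ge\mu^*(f)$ is sufficient. The worst-case critical size is
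$$\mu^*_L(\rho)=\sup\{\mu^*(f): f\colon Q_L\to[1,\infty),\ \rho(f)\le\rho\}.$$

The size $\mu=1$ is always sufficient [7, Theorem 3]. Indeed, the chain is then reversible with respect to $f^\ell$.

## 4. The virtual energy $\mathcal W$

For $p,q\in E$ we write
$$V(p,q)=V'(\bar p,\bar q),\qquad W(p)=\mathcal W(\bar p)-\mathcal W_{\min}\ge0.$$

### 4.1. Reduction to uniform populations

The results of this subsection are standard in the theory of [6]. We prove them in the form that we need.

At no cost, a population can become uniform on one of its best individuals, and a uniform population can follow a walk of nondecreasing height. Hence, if $S\subseteq E$ meets every summit, each population leads at no cost to some $\bar p$ with $p\in S$.

**Proposition 1.** *If $x\in\mathcal W^*$ then $[x]$ is contained in a summit on which $W$ vanishes. Thus $\mu$ is sufficient if and only if $W>0$ on all nonoptimal summits.*

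*Proof.* Every limit point of $(\pi_\ell)$ charges $x$ and is invariant for the limit chain, whose transitions are those of cost 0. So $x$ is recurrent for this chain. It leads to $P^\mu$ for some summit $P$, and no transition of cost 0 leaves $P^\mu$. Therefore $x\in P^\mu$. Finally, $V'(x,\bar p)=0$ for all $p\in P$, and (2) gives $W(p)=0$. ∎

**Lemma 1.** *Let $S\subseteq E$ meet every summit, and let $p\in S$. Then $\mathcal W(\bar p)$ is the least total $V$-cost of a $p$-graph on $S$.*

*Proof.* We remove the populations outside $\{\bar e:e\in S\}$ one at a time, and check that the least $V'$-cost of a $\bar p$-graph does not change. Let $x$ be the population to be removed, and choose $e\in S$ with $V'(x,\bar e)=0$. A graph without $x$ is extended at no cost by the arrow $x\to\bar e$.

Conversely, take a graph containing $x$, with an arrow $x\to x'$. If the branch from $\bar e$ to the root enters $x$, redirect the arrow by which it does so to $x'$. Redirect all other arrows entering $x$ to $\bar e$, and delete $x$. Now $\bar e$ still leads to the root, and hence so does every vertex. By the triangle inequality, the cost has not increased. ∎

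**Lemma 2.** *Let $S$ be as in Lemma 1, and let $A$ be a nonempty proper subset of $S$. Then*
$$\min_{p\in A,\ q\in S\setminus A}\big(W(p)+V(p,q)\big)=\min_{p\in A,\ q\in S\setminus A}\big(W(q)+V(q,p)\big).$$
*We denote this common value by $\Phi(A)$.*

*Proof.* Add the arrow $p\to q$ to an optimal $p$-graph on $S$. The resulting cycle contains an arrow $q'\to p'$ entering $A$. Deleting it leaves a $q'$-graph, so $W(q')+V(q',p')\le W(p)+V(p,q)$. The reverse inequality follows by exchanging $A$ and $S\setminus A$. ∎

### 4.2. The communication cost

The upper bound uses the single explorer of [1], as does Appendix B of [7].

**Lemma 3.** *Let $\mu\ge2$, let $(e_0,\dots,e_n)$ be a walk, and let $F_t=\max_{j\le t}h(e_j)$. Then*
$$V(e_0,e_n)\le\sum_{0<t<n}\big(F_t-h(e_t)\big)+\mu\big(F_n-h(e_n)\big).$$

*Proof.* At each time $t<n$, let the population consist of $e_t$ and $\mu-1$ copies of a highest point among $e_0,\dots,e_t$, the copies being replaced only when a strictly higher point appears. At time $n$, let it be $\bar e_n$. Only the first individual ever mutates, and (1) gives the bound. ∎

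**Lemma 4.** *Let $x^0\to\dots\to x^n$ be a path of cost $C<\infty$, and let $a_t=\hat h(x^t)$. The step ending at time $t$ costs at least*
$$\mu(a_{t-1}-a_t)^++\sum_{i=1}^\mu\big(a_t-h(x_i^t)\big). \tag{3}$$
*In particular, $C\ge\mu(a_0-a_t)$ for all $t$. Moreover, if $b_1,\dots,b_k$ are individuals $x^t_i$ taken at $k\le\mu$ distinct places $(t,i)$ with $t\geq 1$, then*
$$C\ge\sum_{j=1}^k\big(a_0-h(b_j)\big). \tag{4}$$

*Proof.* In (1) we have $\hat h(z)\ge\max(a_{t-1},a_t)$, which gives (3). With $m=\min_ta_t$, summing (3) yields $C\ge\mu(a_0-m)+\sum_j(m-h(b_j))$. Since $k\le\mu$, this implies (4). ∎

Each individual of $x^n$ is the end of a walk $(e_0,\dots,e_n)$ with $e_t\in[x^t]$ for all $t$. We call such a walk an *ancestral line*.

## 5. The defect of reversibility

In this section $\mu\ge N$ and $S=E$. We define
$$w(e)=W(e)+\mu\big(h(e)-h^*\big),\qquad A_\theta=\{e\in E:w(e)\le\theta\}.$$
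We first show that a cheapest entrance into $A_\theta$ crosses a single valley and ends higher than it starts.

**Lemma 5.** *Suppose that $\varnothing\ne A_\theta\ne E$. There is a walk without repeated points from some $q\notin A_\theta$ to some $p\in A_\theta$, with set of interior points $\Gamma$, such that $h(q)<h(p)$, $h<h(q)$ on $\Gamma$, and*
$$W(q)+\sum_{e\in\Gamma}\big(h(q)-h(e)\big)\le\Phi(A_\theta). \tag{5}$$
*It satisfies*
$$w(q)-w(p)\le|\Gamma|\,\big(h(p)-h(q)\big). \tag{6}$$

*Proof.* Write $A=A_\theta$. A *profile* of a walk $(e_0,\dots,e_n)$ is a sequence of numbers $a_t\ge h(e_t)$, with equality for $t=0$ and $t=n$. Put
$$J=\sum_{t=1}^n\big[\mu(a_{t-1}-a_t)^++a_t-h(e_t)\big].$$
Call a walk with a profile *admissible* if $e_0\notin A$, $e_n\in A$, and $W(e_0)+J\le\Phi(A)$. By Lemma 2 and (3), an ancestral line of a cheapest entrance into $A$ is admissible, with $a_t=\hat h(x^t)$. Choose an admissible walk with $n$ minimal, and put $q=e_0$ and $p=e_n$.

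Deleting interior indices does not increase $J$. Hence the walk has no repeated point, and $n<N\le\mu$.

Suppose that $h(e_r)\ge h(q)$ for some $r\ge1$, and take the first such $r$. The argument for (4) shows that the first $r$ terms of $J$ add up to at least
$$D=\sum_{0<t<r}\big(h(q)-h(e_t)\big).$$
By Lemma 3 and (2), $W(e_r)\le W(q)+D$. If $e_r\notin A$, then $(e_r,\dots,e_n)$, with $a_r$ lowered to $h(e_r)$, is a shorter admissible walk. So $e_r\in A$. But then $(e_0,\dots,e_r)$ is admissible with the profile $(h(q),\dots,h(q),h(e_r))$, and thus $r=n$. We have shown that all interior points are lower than $q$, and that (5) holds if $h(p)\ge h(q)$.

Suppose now that $h(p)\le h(q)$, and let $U=\sum_t(a_t-a_{t-1})^+$. The total descent of the profile is $h(q)-h(p)+U$, and $\max_{j\ge t}h(e_j)\le a_t+U$. Since $q$ is a highest point of the walk, Lemma 3 applied to the reversed walk gives
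$$V(p,q)\le\sum_{0<t<n}\big(a_t-h(e_t)\big)+(n-1)U\le J-\mu\big(h(q)-h(p)\big).$$
It follows that
$$\Phi(A)\le W(p)+V(p,q)\le W(q)+J+w(p)-w(q)<\Phi(A),$$
which is absurd. Therefore $h(p)>h(q)$.

Finally, Lemma 3 applied to the reversed walk now gives
$$\Phi(A)\le W(p)+\sum_{e\in\Gamma}\big(h(p)-h(e)\big)+\mu\big(h(p)-h(q)\big).$$
Comparing this with (5) proves (6). ∎

We call such a walk an *entrance at level $\theta$*. The right-hand side of (6) is the area of the rectangle $\Gamma\times[h(q),h(p)]$. For an entrance at a level $\theta_j$ we use the notation
$$q_j,\quad p_j,\quad\Gamma_j,\quad m_j=h(q_j),\quad M_j=h(p_j),\quad I_j=[m_j,M_j],$$
and we write $|I|$ for the length of an interval $I$. The next lemma uses the familiar device of reconnecting two paths at a point where they cross.

**Lemma 6.** *Consider entrances at levels $\theta_i<\theta_j$ such that $w(p_j)>\theta_i$ and $w(q_i)\le\theta_j$. If $\Gamma_i\cap\Gamma_j\ne\varnothing$ then*
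$$|I_i\cap I_j|\le\frac{3N}{\mu}\max\big(|I_i|,|I_j|\big).$$

*Proof.* We may assume that $\omega=\min(M_i,M_j)-\max(m_i,m_j)$ is positive. Cut both walks at a common interior point. Reconnect the four pieces into a walk from $p_i$ to $p_j$ and a walk from $q_i$ to $q_j$. By hypothesis, the first goes from $A_{\theta_i}$ to its complement, and the second from $A_{\theta_j}$ to its complement.

Counted with multiplicity, the interior points of the new walks are those of $\Gamma_i$ and $\Gamma_j$. They are all lower than $\max(m_i,m_j)<M_i$. Thus, in Lemma 3, we have $F_t\le M_i$ at every interior point of either walk. The two final terms of that lemma add up to
$$\mu(M_i-M_j)^++\mu(m_i-m_j)^+=\mu(M_i-m_j-\omega).$$
Consequently,
$$\Phi(A_{\theta_i})+\Phi(A_{\theta_j})\le W(p_i)+W(q_i)+\sum_{e\in\Gamma_i}\big(M_i-h(e)\big)+\sum_{e\in\Gamma_j}\big(M_i-h(e)\big)+\mu(M_i-m_j-\omega).$$
Bounding the left-hand side from below by (5), we obtain
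$$w(q_j)-w(p_i)+\mu\omega\le|\Gamma_i|(M_i-m_i)+|\Gamma_j|(M_i-m_j).$$
Here $w(q_j)>w(p_i)$. Also $M_i-m_j\le|I_i|+|I_j|$, because the intervals meet. Since $|\Gamma_i|,|\Gamma_j|\le N$, the lemma follows. ∎

## 6. Convergence to the global maxima of $f$

We can now prove the main result.

**Theorem 2.** *Let $f\colon\{0,1\}^L\to[1,\infty)$ have a nonoptimal summit, and let $\rho=\rho(f)$. Then $\mathcal W^*\subseteq\mathcal K^*$ under either of the following conditions:*

*(i) $\mu>(L-1)(\rho-1)$;*

*(ii) $\mu>6\cdot2^{(1+1/s)L}$ and $\mu>\sqrt{6sL2^L\rho}$ for some integer $s\ge1$.*

*In either case, under the schedules of Theorem 1, the probability that all individuals maximize $f$ tends to 1.*

*Proof.* Suppose that $\mu$ is not sufficient. Then $\mu\ge2$, and $W(a)=0$ for some point $a$ of a nonoptimal summit. We show that both conditions fail.

*Condition (i).* Follow a geodesic from $a$ toward a global maximum, and stop at the first point higher than $h^*-\delta$. From there, a walk of nondecreasing height leads to a point $g$ of a summit, which must be optimal. Lemma 3 gives
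$$V(a,g)\le(L-1)(\Delta-\delta). \tag{7}$$
Apply Lemma 2, taking for $S$ the union of all summits and for $A$ the union of the nonoptimal ones. By Lemma 4, each passage from $S\setminus A$ to $A$ costs at least $\mu\delta$. Hence
$$\mu\delta\le\Phi(A)\le W(a)+V(a,g)\le(L-1)(\Delta-\delta), \tag{8}$$
and (i) fails.

*Condition (ii).* Assume that $\mu>6N^{1+1/s}$, and take $S=E$. We have $w(a)\le-\mu\delta$ and $w(g)\ge0$. So, for $\theta\in[-\mu\delta,0)$, the set $A_\theta$ contains $a$ but not $g$, and $\Phi(A_\theta)\le L\Delta$ by (7).

An entrance at such a level has $W(q)\le L\Delta$ by (5), and $w(q)>-\mu\delta\ge-L\Delta$ by (8). Its interval of heights is therefore contained in
$$[h^*-\eta,\ h^*],\qquad\text{where }\eta=\frac{2L\Delta}{\mu}.$$

Put $\theta_1=-\mu\delta$. Given $\theta_j<0$, choose an entrance at level $\theta_j$ and put $\theta_{j+1}=w(q_j)>\theta_j$. The procedure stops at an index $n\le N$ with $w(q_n)\ge0$.

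We select a set $\mathcal J$ of indices backward, beginning with $n$. After selecting $j$, we stop if $w(p_j)\le\theta_1$. Otherwise we select the index $i<j$ for which
$$\theta_i<w(p_j)\le\theta_{i+1}=w(q_i).$$
Any two selected indices $i<j$ satisfy $w(p_j)>\theta_i$ and $w(q_i)\le\theta_j$, as required in Lemma 6. Moreover, the intervals $[w(p_j),w(q_j)]$, $j\in\mathcal J$, cover $[-\mu\delta,0]$. By (6),
$$\mu\delta\le\sum_{j\in\mathcal J}|\Gamma_j|\,|I_j|=\sum_{e\in E}\ \sum_{j\in\mathcal J:\ e\in\Gamma_j}|I_j|. \tag{9}$$

Fix $e$, and let $\kappa=6N/\mu<N^{-1/s}$. For $1\le r\le s$, say that an interval of the inner sum is of class $r$ if
$$\kappa^r\eta<|I_j|\le\kappa^{r-1}\eta.$$
By Lemma 6, two intervals of class $r$ overlap in length at most $\kappa^r\eta/2$, which is less than half the length of either. Among three intervals with a common point, one is contained in the union of the other two. Hence no point lies in three intervals of the same class, and each class has total length at most $2\eta$. The remaining intervals have total length at most $N\kappa^s\eta\le\eta$.

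Thus (9) gives
$$\mu\delta\le(2s+1)N\eta\le\frac{6sLN\Delta}{\mu}.$$
That is, $\mu^2\le6sLN\rho$, and (ii) fails. ∎

The only features of the cube used in this proof are that it is a connected undirected graph with $N$ vertices and diameter $L$. The theorem therefore holds for every such mutation graph, with $N$ in place of $2^L$.

## 7. Sharpness of the bounds

Our examples rely on long induced paths. Induced paths of positive density in the cube go back to Evdokimov [4]; see also [9]. We use the theorem of Wojciechowski [10] that, for $m\ge2$, the vertices of $Q_m$ can be covered by at most 16 induced cycles. Deleting a vertex from the longest of these cycles gives the following statement.

**Proposition 2.** *For $m\ge2$, the cube $Q_m$ contains an induced path with at least $2^{m-4}-1$ vertices whose ends are at distance 2.*

In all the examples, $f=\exp(h)$ with $0\le h\le1$. Points of height 0 are called *null*.

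### 7.1. The case of large $\rho$

**Definition 2.** Let $r,k\ge1$. An *$(r,k)$-configuration* consists of an induced path $(b=v_0,v_1,\dots,v_k)$ and two points $a$ and $g$ such that

1. $d(a,v_k)=r+1$, and $d(a,v_i)\ge r+2$ for $i<k$;
2. $d(g,b)=r+1$, and $d(g,v_i)\ge r+1$ for all $i$;
3. $d(a,g)\ge2r+1$.

**Lemma 7.** *For $L\ge4$, the cube $Q_L$ contains a $(1,1)$-configuration. It also contains an $(r,k)$-configuration with $rk\ge c_0L2^L$, where $c_0>0$ is an absolute constant.*

*Proof.* See Appendix A.

**Lemma 8.** *Suppose that $E$ contains an $(r,k)$-configuration, that $\mu\ge2\max(r,k)$, and that*
$$\rho-1>3\max\big(\mu,\ \mu^2/(rk)\big).$$
*Then there is a function $f$ with $\rho(f)=\rho$ and a unique maximizer $g$ such that $W(g)>0$.*

*Proof.* Let $\delta=1/\rho$, $u=1-\delta$, and $\sigma=\frac u2\min(1/k,r/\mu)$. Then $2k\sigma\le u$, $2\mu\sigma\le ru$, and $\sigma\le u/4$. Put
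$$h(g)=1,\qquad h(a)=u,\qquad h(b)=u-\sigma,\qquad h(v_i)=u-2\sigma\quad(1\le i\le k),$$
and let all other points be null. The summits are $a$, $b$, and $g$, and $\rho(f)=\rho$. By Lemma 3,
$$V(g,b)\le r+\mu(\delta+\sigma),\qquad V(b,a)\le k\sigma+r(u-\sigma). \tag{10}$$

All points at distance $1,\dots,r$ from $a$ or from $g$ are null. An ancestral line from $b$ to $a$ or $g$ therefore contains $r$ null points, and one from $a$ to $g$ contains $2r$. By (4),
$$V(b,a)\ge r(u-\sigma),\qquad V(b,g)\ge r(u-\sigma),$$
and every path from $\bar a$ in which $g$ appears costs at least $2ru$.

Put $C=ru+(\mu+2k)\sigma$, so that $C\le ru+2\mu\sigma\le2ru$. We claim that $V(a,b)\ge C$. It is enough to consider a path from $\bar a$ to $\bar b$ in which $g$ never appears. Let $t$ be the first time at which $b$ is present or $a$ is absent. Before time $t$ the greatest height is $u$. We apply (3) in three cases.

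- Suppose that $b$ is present at time $t$. Its ancestral line visits null points at least $r$ times. If it does so exactly $r$ times, it joins the induced path at $v_k$ and then visits all of $v_k,\dots,v_1$. So the first $t-1$ steps cost at least $ru+\min(u,2k\sigma)=ru+2k\sigma$. The remaining steps cost at least $\mu\sigma$.

- Suppose that $a$ and $b$ are absent at time $t$, and that some $v_i$ is present. Its null ancestors contribute at least $ru$ to the first $t-1$ steps, and step $t$ costs at least $2\mu\sigma$.

- Suppose that all individuals are null at time $t$. Then step $t$ costs at least $\mu u\ge2ru$.

This proves the claim. Lemma 1 with $S=\{a,b,g\}$ now gives $\mathcal W(\bar g)\ge C+r(u-\sigma)$ and $\mathcal W(\bar a)\le V(g,b)+V(b,a)$. By (10),
$$W(g)-W(a)\ge k\sigma-(\mu+r)\delta.$$
This is positive, because $k\sigma/\delta=\frac12(\rho-1)\min(1,rk/\mu)>\frac32\mu\ge\mu+r$. ∎

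**Theorem 3.** *Let $L\ge4$.*

*(i) For every $\mu\ge2$ and $\rho>3\mu^2+1$, there is a function $f$ with $\rho(f)=\rho$ for which no population of $\mathcal W^*$ contains a global maximizer.*

*(ii) If $\rho\ge64L2^L$ then $\mu^*_L(\rho)\ge c\sqrt{L2^L\rho}$, where $c>0$ is an absolute constant.*

*Proof.* Part (i) follows from Lemmas 7 and 8 with $r=k=1$, and from Proposition 1.

For (ii), take the second configuration of Lemma 7 and let $\mu=\lfloor\sqrt{rk\rho}/4\rfloor$. Since $rk\le L2^L\le\rho/64$, we have $\mu\ge2rk$. It follows that
$$3\max\big(\mu,\mu^2/(rk)\big)=3\mu^2/(rk)\le3\rho/16<\rho-1.$$
By Lemma 8, this size is not sufficient for some $f$ with $\rho(f)=\rho$. Hence $\mu_L^*(\rho)\ge\mu+1>\sqrt{c_0L2^L\rho}/4$. ∎

For the functions in (i), under the schedules of Theorem 1, the probability that the current population contains the maximizer tends to 0.

### 7.2. The case of moderate $\rho$

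In Lemma 8, one long valley creates a bias against the global maximum. Placing many valleys in series makes these biases add up.

**Lemma 9.** *Let $n\ge2$ be an integer, and suppose that*
$$\mu\ge\max(6,n),\qquad 2^{L-n}\ge256n^2\mu,\qquad (n-1)(\rho-1)\ge\mu+1.$$
*Then there is a function $f$ with $\rho(f)=\rho$ and a unique maximizer $g$ such that $W(g)>0$.*

*Proof.* See Appendix B.

**Theorem 4.** *For $L\ge4$ and $\rho\ge3$,*
$$\big(L-\log_2(L^3\rho)-13\big)(\rho-1)\le\mu_L^*(\rho)\le(L-1)(\rho-1)+1.$$

*Proof.* The upper bound is Theorem 2(i). Let $n=L-\lceil\log_2(L^3\rho)\rceil-8$. The left-hand side is at most $(n-4)(\rho-1)$, so we may assume that $n\ge5$. Put $\mu=\lfloor(n-1)(\rho-1)\rfloor-1$. Then $2n-3\le\mu\le L\rho$, and $2^{L-n}\ge256L^3\rho\ge256n^2\mu$. Lemma 9 applies and gives $\mu_L^*(\rho)\ge\mu+1\ge(n-4)(\rho-1)$. ∎

**Corollary 1.** *Fix $\varepsilon\in(0,1)$, and let $L\ge4$. Up to factors depending only on $\varepsilon$,*
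$$\mu_L^*(\rho)\asymp\begin{cases}L\rho&\text{if }3\le\rho\le2^{(1-\varepsilon)L},\\[2pt] \sqrt{L2^L\rho}&\text{if }\rho\ge2^{(1+\varepsilon)L}.\end{cases}$$
*If $L\to\infty$ with $\rho\ge3$ and $\ln\rho=o(L)$, then $\mu_L^*(\rho)\sim L(\rho-1)$.*

*Proof.* For $\rho\ge N^{1+\varepsilon}$, take $s=\lceil2/\varepsilon\rceil$. Then $N^{1+1/s}\le\sqrt{N\rho}$, and Theorem 2(ii) gives $\mu_L^*(\rho)\le7\sqrt{sLN\rho}$. The other bounds follow from Theorems 3 and 4, except for pairs $(L,\rho)$ in a bounded set depending on $\varepsilon$. On that set we use $\mu^*_L(\rho)\ge1$. ∎

## 8. Conclusion

We have determined the order of the worst-case critical size of the algorithm of [7] for $L\ge4$ and $\rho\ge3$, outside the range $2^{(1-\varepsilon)L}<\rho<2^{(1+\varepsilon)L}$. It grows linearly in $\rho$ below this range, and as $\sqrt\rho$ above it. The exact order inside the range remains open.

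Rigal and Truffet suggested that $\mu^*$ might equal 1 for some functions. By Theorem 2(i), this is so whenever $(L-1)(\rho(f)-1)<2$. By Theorem 3(i), however, when $L\ge4$ every size $\mu\ge2$ fails for some function.

## Appendix A. Proof of Lemma 7

The points $b=0000$, $v_1=1000$, $a=1110$, and $g=0011$, padded with zeros, form a $(1,1)$-configuration. After decreasing $c_0$, we may therefore assume that $L\ge28$. As in the usual constructions of long induced cycles, we join induced paths lying in parallel subcubes. Put
$$n=\lfloor L/2\rfloor-1,\qquad m=L-n-2\ge n,\qquad r=\lfloor(n-9)/4\rfloor\ge L/35,$$
and write $E=Q_n\times Q_m\times Q_2$. The weight of a word is its number of ones.

Choose $z,z'\in Q_n$, each with exactly $r+2$ zeros, in disjoint positions. Since $2r+4\le(n-1)/2$, every word of weight at most $(n+1)/2$ is at distance at least $r+2$ from both.

List the words of $Q_n$ whose weight is even and at most $(n+1)/2$ as $u_1,\dots,u_K$, in such a way that $u_1\le z$ and $u_K\le z'$ coordinatewise. We have $2^{n-2}\le K<2^{n-1}$. The lower bound follows by appending a parity bit to the words of $Q_{n-1}$ of weight at most $(n-1)/2$. Put $u_0=z$ and $u_{K+1}=z'$. For $0\le j\le K$, let $P_j$ be a geodesic from $u_j$ to $u_{j+1}$ which first changes ones into zeros and then zeros into ones.

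Take every second vertex of a Hamiltonian path of $Q_m$ to obtain $c_0,\dots,c_K$. Their mutual distances are at least 2, and consecutive ones are at distance 2. By Proposition 2 and the symmetries of the cube, for $1\le j\le K$ there is an induced path $R_j$ from $c_{j-1}$ to $c_j$ with at least $2^{m-4}-1$ vertices.

Start with $P_0\times\{c_0\}\times\{00\}$ and append, for $j=1,\dots,K$, the four pieces
$$(u_j,c_{j-1},01),\qquad\{u_j\}\times R_j\times\{11\},\qquad(u_j,c_j,01),\qquad P_j\times\{c_j\}\times\{00\}.$$
Each piece is induced. Distinct pieces with the same suffix are at distance at least 2, because this is true of $u_1,\dots,u_K$ and of $c_0,\dots,c_K$. The suffixes 00 and 11 are at distance 2. A point with suffix 01 has only one neighbor with suffix 00 and one with suffix 11, and these are its neighbors along the path. We have thus built an induced path from $g=(z,c_0,00)$ to $a=(z',c_K,00)$.

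Outside the first and last pieces, the first component has weight at most $(n+1)/2$. On the last piece, it vanishes at the $r+2$ zero positions of $z'$, where $z$ has ones. So every point outside the first piece is at distance at least $r+2$ from $g$. In the same way, every point outside the last piece is at distance at least $r+2$ from $a$. These two pieces are geodesics of length at least $r+2$, and $d(a,g)\ge2r+4$.

Removing $r+1$ vertices from each end of the path therefore gives an $(r,k)$-configuration, with $k\ge K2^{m-4}\ge2^{L-8}$. ∎

## Appendix B. Proof of Lemma 9

*The path.* Put $k=\lfloor\mu/2\rfloor$, $R=16n$, and $P=R(k+3)\le16n\mu$. Since $2^{L-n-4}\ge nP$, Proposition 2 provides an induced path $(c_0,\dots,c_{n(P-1)})$ in $Q_{L-n}$. For $0\le t\le nP$, let
$$\lambda_t=\lfloor t/P\rfloor,\qquad v_t=\big(1^{\lambda_t}0^{n-\lambda_t},\ c_{t-\lambda_t}\big)\in E.$$
Let $s<t$. If the indices $s-\lambda_s$ and $t-\lambda_t$ differ by at most 1, then $d(v_s,v_t)=t-s$. Otherwise
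$$d(v_s,v_t)\ge\lambda_t-\lambda_s+2>1+(t-s)/P.$$
Hence $(v_t)$ is an induced path and, for every integer $\nu\ge1$,
$$d(v_s,v_t)\le\nu+1\quad\Longrightarrow\quad|t-s|\le P\nu. \tag{11}$$

*The heights.* Put
$$\delta=1/\rho,\qquad u=1-\delta,\qquad\kappa=\frac{u}{R+16},\qquad\sigma=\frac{\kappa}{k-1}.$$
As $k\ge3$, we have $\sigma\le\kappa$, $k\sigma\le2\kappa$, and $\mu\sigma\le4\kappa$. Assign to $v_t$ the *block number* $\lfloor t/(k+3)\rfloor$. There are $T=Rn$ complete blocks, followed by the single point $g=v_{nP}$. In each complete block, the successive heights are
$$u,\qquad u-\sigma-8\kappa/k\ \ (k\text{ times}),\qquad u-\sigma,\qquad u-\sigma-8\kappa.$$
Let $h(g)=1$, and let all points off the path be null.

The summits are single points $z_0,\dots,z_{2T}=g$, numbered along the path. Apart from $g$, they have height $u$ for even indices and $u-\sigma$ for odd indices. Thus $\rho(f)=\rho$. Consecutive summits are separated by *valleys*, alternately of $k$ points and of one point. In each valley, the depths below $u-\sigma$ add up to $8\kappa$.

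Put $\beta_j=8\kappa$ for odd $j$, and $\beta_j=8\kappa+(\mu+1)\sigma\le13\kappa$ for even $j$. By Lemma 3, $V(z_j,z_{j-1})\le\beta_j$ for $1\le j<2T$, and $V(g,z_{2T-1})\le\beta_{2T}+(\mu+1)\delta$. Lemma 1 gives
$$\mathcal W(\bar z_0)\le\sum_{j=1}^{2T}\beta_j+(\mu+1)\delta. \tag{12}$$

*The lower bound on costs.* We compare each transition with the cost $\beta_i$ of a backward step, in the spirit of Ellison's modified coradius [3]. Let $\varphi(z_j)=\lceil j/2\rceil\kappa$. We claim that
$$V(z_i,z_j)\ge\beta_i+\big(\varphi(z_j)-\varphi(z_i)\big)^+\qquad\text{for }i<2T,\ j\ne i. \tag{13}$$

Take a path from $\bar z_i$ to $\bar z_j$ and an ancestral line of its last population. A *passage* is a portion of the line between two successive visits to summits, when these summits are different. Its *gain* is the positive part of the increase of $\varphi$. Different passages use disjoint sets of steps, and each starts from a population whose greatest height is at least $u-\sigma$.

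A passage without null points joins consecutive summits and visits the whole valley between them. By (4) it costs at least $8\kappa$, while its gain is at most $\kappa$.

Consider next a passage with $\nu\ge1$ visits to null points. By (11), a run of $\nu'$ consecutive null points raises the block number by at most $R\nu'$. A move along the induced path raises it only on arrival at a summit, which happens only at the last step. The block number therefore rises by at most $R\nu+1$, and also by at most $T\le R\mu$. At a summit, $\varphi/\kappa$ exceeds the block number by 0 or 1. So the gain is at most $(R\min(\nu,\mu)+2)\kappa$. By (4), the cost is at least
$$\min(\nu,\mu)(u-\sigma)\ge\min(\nu,\mu)(R+15)\kappa.$$

Thus the cost of every passage exceeds its gain by at least $7\kappa$, and by at least $13\kappa$ if it visits a null point. This proves (13) unless the line has exactly one passage and this passage has no null point. In that case $j=i\pm1$. If $i$ is odd, the gain is 0 and (13) holds.

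It remains to treat even $i$. Let $k'$ be the size of the valley crossed, so that $k'=k$ if $j=i+1$ and $k'=1$ if $j=i-1$. The right-hand side of (13) equals $8\kappa+(\mu+k')\sigma\le14\kappa$. We may assume that the path costs less than $14\kappa$. Lemma 4 then excludes three events, each of which would cost at least $16\kappa$.

- No null point appears, since $u\ge16\kappa$. Hence the points which appear form a subpath of $(v_t)$.
- This subpath does not contain two consecutive valleys, which together have $k+1\le\mu$ points. Hence $z_i$ and $z_j$ are the only summits which appear.
- No population has a valley point as its best individual, since $8\kappa\mu/k\ge16\kappa$.

It follows that $z_i$ is present at all times before the first appearance of $z_j$, at time $t$ say. All $k'$ valley points appear before time $t$. By (3), the first $t-1$ steps cost at least $8\kappa+k'\sigma$, and the remaining steps cost at least $\mu\sigma$. This completes the proof of (13).

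*Comparison of the energies.* A $g$-graph on the summits has one arrow leaving each $z_i$ with $i<2T$, and it contains a branch from $z_0$ to $g$. By Lemma 1 and (13),
$$\mathcal W(\bar g)\ge\sum_{i=0}^{2T-1}\beta_i+T\kappa.$$
Since $\beta_0=\beta_{2T}$, comparison with (12) yields
$$W(g)-W(z_0)\ge\frac{n^2u}{n+1}-(\mu+1)\delta>\big((n-1)(\rho-1)-\mu-1\big)\delta\ge0.\qquad∎$$
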